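# SHARP SAFETY FLOORS: HOW FAR WITHIN-TOP RANKING CAN REVERSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A score that ranks a candidate pool well can still order its best candidates backwards. This is measured by $W_T$, the Spearman correlation within the top $q$-fraction of realised outcomes. The existing safety theorem gives $W_T\ge0$ for the Bayes score under an ordering condition that holds for log-concave additive noise. It gives no bound once that condition fails. We prove a sharp floor $-\phi_\xi(q)$ for every top fraction $q$ and every tail parameter $\xi\in[0,\infty]$. The case $\xi=0$ recovers the existing theorem. The case $\xi=\infty$ covers *every* independent additive noise, and there we solve the extremal problem exactly: without ties, the worst top-quintile correlation is about $-0.75$. We also give necessary and sufficient conditions for an atomless noise law to exclude reversal, under constant and under non-decreasing scale, with no assumption of symmetry or log-concavity. For mean-zero log-concave noise with non-decreasing scale, the worst value is exactly $2/e-1$. All guarantees extend to fitted scores that are monotone proxies of the signal, however noisy.

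## 1 INTRODUCTION

When a budget is divided according to predicted scores, the order of the strongest candidates matters. Anonymous (2027) proposed to audit that order with $W_T$, the rank correlation between score and outcome among the candidates with the highest outcomes, and found it persistently negative in equity return prediction. Interpreting such a value requires knowing how much reversal noise alone can produce.

The main theorem of that paper gives a first answer. Let $G=E[Y\mid X]$ be the signal. If the outcome is still stochastically increasing in $G$ after selection, then $W_T(G)\ge0$. This holds for additive noise with an increasing failure rate (IFR). A companion theorem reaches the same conclusion for symmetric log-concave noise whose scale is non-decreasing in $G$.

These conditions exclude Student, Pareto and lognormal noise, and they say nothing about the depth of a reversal. They are also only sufficient, so they leave open which noise laws are safe. We address both questions. Our contributions are:

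- **A sharp floor for every tail weight.** We place the ordering condition in a family indexed by $\xi\in[0,\infty]$ and find the best lower bound for each member (Theorem 1). The floor has explicit two-sided estimates, and an exact formula when the noise is unrestricted (Theorem 2).
- **Necessary and sufficient safety conditions.** One inequality on the noise law characterises safety under constant scale. Exactly one more is needed under non-decreasing scale, and it involves no selection (Theorem 3).
- **The exact cost of skewness.** Under non-decreasing scale, mean-zero IFR noise gives $W_T\ge2/e-1$. The constant is optimal even among log-concave laws (Theorem 4).

## 2 Related Work

**Within-top safety.** The closest work is Anonymous (2027), whose Theorems 1 and 2 are special cases of our Theorems 1 and 3. We take from it the reduction of rank covariance to pairwise winning probabilities, the use of two-level signals as tests, and the decomposition over score cuts. Comparison by winning probability is known as stochastic precedence (Arcones et al., 2002).

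**Selection under heavy tails.** El-Mhamdi and Hoang (2024) study the Pearson correlation of $G$ and $G+\varepsilon$ above a high quantile of the sum, for particular signal and noise families. They obtain negative values for power-law noise and trace them to the growth of Pareto excesses with the threshold. Our extremal examples use that mechanism. Kwa et al. (2024), Majka and El-Mhamdi (2025) and Gui et al. (2026) analyse how error tails affect the gains from increasingly strong selection. We instead fix the selected fraction and optimise a rank correlation over all signal and noise laws in a class.

**Shape classes and inequalities.** Our noise classes are those called $\lambda$-regular by Schweizer and Szech (2019). They compare a law with a generalised Pareto law in the convex transform order of van Zwet (1964). The proof of the floor uses rearrangement and majorisation (Hardy et al., 1934). The constant $1/e$ behind Theorem 4 is the classical lower bound on the mass above the mean (Grünbaum, 1960; Barlow and Proschan, 1965).

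## 3 Problem Formulation

### 3.1 Within-top ranking quality

Fix $q\in(0,1)$ and a cutoff $c$ with $P(Y=c)=0$ and $P(Y>c)=q$. Put $\mathcal T=\{Y>c\}$. For a variable $A$, let $U_A$ be its midrank under $P(\cdot\mid\mathcal T)$. That is, $U_A$ is the function $P(A<a\mid\mathcal T)+\frac12P(A=a\mid\mathcal T)$ evaluated at $a=A$.

**Definition 1** (Within-Top Correlation)**.** *For a score $F$,*
$$W_T(F)=\operatorname{Corr}(U_F,U_Y\mid\mathcal T),\qquad \widetilde W_T(F)=12\operatorname{Cov}(U_F,U_Y\mid\mathcal T).$$

**Interpretation.** $W_T$ is the metric of Anonymous (2027), and statements about it presume nonzero rank variances. The two quantities always have the same sign. They are equal when the selected laws of $F$ and $Y$ are atomless.

Write $S_g(y)=P(Y>y\mid G=g)$. Let $\pi(g)=S_g(c)$ be the probability of entering the top group, and let $\Pi$ be the law of $G$ given $\mathcal T$.

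### 3.2 Scores and noise

**Definition 2** (Monotone Proxy)**.** *A score $F$ is a monotone proxy if $F\perp Y\mid G$ and $P(F>z\mid G=g)$ is non-decreasing in $g$ for every $z$.*

Examples are $G$ itself and $G+\zeta$ for an error $\zeta\perp(G,Y)$ of any size.

The *location–scale model* is
$$Y=G+s(G)\varepsilon,\qquad s>0,\quad\varepsilon\perp X. \tag{1}$$
It is *additive* when $s$ is constant. In this model every score $F=f(X)$ satisfies $F\perp Y\mid G$.

Write $S(x)=P(\varepsilon>x)$, and put
$$L_\xi(p)=\frac{p^{-\xi}-1}{\xi}\quad(0<\xi<\infty),\qquad L_0(p)=-\log p,\qquad L_\xi(0)=\infty .$$

**Definition 3** (Tail Parameter)**.** *For finite $\xi$, the noise is $\xi$-regular if $L_\xi\circ S:\mathbb R\to[0,\infty]$ is convex. Every noise law is $\infty$-regular.*

**Interpretation.** Larger $\xi$ admits heavier tails. The $0$-regular laws are the IFR laws, which include all log-concave densities (Bagnoli and Bergstrom, 2005). Student's $t_\nu$ is $1/\nu$-regular (Appendix D.3).

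## 4 How Deep Can Reversal Be?

We state the floor (Section 4.1) and then evaluate it (Section 4.2).

### 4.1 Safety theorem: what survives when the ordering fails?

For finite $\xi$, call $(G,Y)$ *$\xi$-ordered* if, for $\Pi^{\otimes2}$-almost every $g>h$ and all $y\ge c$,
$$L_\xi(S_g(y))-L_\xi(\pi(g))\ \le\ L_\xi(S_h(y))-L_\xi(\pi(h)). \tag{2}$$
For $\xi=\infty$, read (2) as $S_g(y)\ge S_h(y)$.

At $\xi=0$, condition (2) says $S_g(y)/\pi(g)\ge S_h(y)/\pi(h)$, which is exactly the hypothesis of the earlier safety theorem. At $\xi=\infty$, it asks only for stochastic ordering *before* selection. Every additive model with $\xi$-regular noise is $\xi$-ordered. For finite $\xi$ this holds because a convex function has non-decreasing increments, and for $\xi=\infty$ because $S$ is non-increasing.

Let $V,V'$ be independent uniforms on $(0,1)$. For $t\ge0$, define
$$\psi_\xi(t)=P\big(|\log L_\xi(V)-\log L_\xi(V')|\le\xi t\big)\quad(\xi<\infty),\qquad\psi_\infty(t)=1-e^{-t}. \tag{3}$$
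Call $\ell:(0,1)\to[0,\infty)$ *admissible* if it is non-increasing and $\int_0^1e^{\ell}\le1/q$. Set
$$\phi_\xi(q)=\sup_{\ell\text{ admissible}}\Phi_\xi(\ell),\qquad\Phi_\xi(\ell)=6\iint_{0<v<u<1}(u-v)\,\psi_\xi\big(\ell(v)-\ell(u)\big)\,du\,dv. \tag{4}$$

**Theorem 1** (Sharp Safety Floor)**.** *Let $q\in(0,1)$ and $\xi\in[0,\infty]$.*

*(i) If $(G,Y)$ is $\xi$-ordered, every monotone proxy satisfies*
$$\widetilde W_T(F)\ge-\phi_\xi(q).$$

*(ii) The bound is best possible. Over additive models with bounded atomless signal and bounded, atomless, mean-zero, $\xi$-regular noise, the infimum of $W_T(G)$ equals $-\phi_\xi(q)$.*

*Proof: Appendices A and B.*

*Intuition:* A low-signal candidate reaches the top only through a rare noise draw, and under a heavy tail such a draw tends to overshoot the cutoff by a long way. Its advantage is limited by the ratio of entry probabilities. These cannot be too uneven, since a fraction $q$ of the pool must enter. In (4), $e^{-\ell(u)}$ is the entry probability at selected signal rank $u$.

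**Fitted predictors.** Since $\phi_0=0$, the case $\xi=0$, $F=G$ is the earlier theorem. The earlier transfer to fitted scores needs $r^2+W_T(G)^2\ge1$, where $r$ is the selected rank correlation of $F$ and $G$. For a weak signal this forces $r$ close to one. Theorem 1 offers a structural alternative with no accuracy threshold. For example, suppose that (1) has Gaussian features and a linear signal. Then every linear score with $\operatorname{Cov}(F,G)\ge0$ is a monotone proxy.

### 4.2 Evaluation: how large is the floor?

Put
$$x_q=\frac{1+\sqrt{1-q}}{1-\sqrt{1-q}},\qquad\gamma(q)=\frac34\log x_q-\frac38\big(1-x_q^{-2}\big).$$

**Theorem 2** (Size of the Floor)**.** *(i) For all $\xi\in[0,\infty]$, with $\xi/(2+\xi)$ read as $1$ at infinity,*
$$\gamma(q)\,\frac{\psi_\xi(\log x_q)}{\log x_q}\ \le\ \phi_\xi(q)\ \le\ \psi_\xi(\gamma(q))\ \le\ \frac{\xi}{2+\xi}\,\gamma(q). \tag{5}$$
*The ratio of the outer bounds tends to one as $\xi\downarrow0$ with $q$ fixed, and as $q\uparrow1$ with $\xi>0$ fixed.*

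*(ii) For $\lambda\in(16/27,1)$, let*
$$J_k=\int_\lambda^1\frac{r^k\,dr}{\sqrt{\lambda-4r^2(1-r)}}.$$
*Every $q\in(0,1)$ satisfies the first equation below for some $\lambda$, and the second then holds:*
$$q=\Big(1+\frac{J_1}{\sqrt\lambda}\Big)e^{-\sqrt\lambda J_{-1}},\qquad\phi_\infty(q)=1-\frac{\sqrt\lambda+2J_1}{(\sqrt\lambda+J_1)^3}. \tag{6}$$

*Proof: Appendix C.*

**The top quintile.** Here $x_q=9+4\sqrt5$ and $\gamma(0.2)<1.792$. Hence (5) gives $\phi_\infty(0.2)<0.834$, and approximate quadrature of (6) gives $\phi_\infty(0.2)\approx0.75$. Independent additive noise can therefore cause a deep reversal, but without ties it cannot come close to a complete one. At the other end, $\phi_\xi(0.2)\approx0.896\,\xi$ for small $\xi$, so the earlier guarantee degrades only linearly as the tail thickens.

## 5 When Is Reversal Impossible?

This section concerns model (1) with atomless mean-zero noise. Call the noise *safe* for a family of scale functions if $\widetilde W_T(G)\ge0$ for every signal law, every $s$ in the family and every $q\in(0,1)$.

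### 5.1 Which noise laws are safe?

Let $w_d(x)=P(x-d<\varepsilon\le x)$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. The *window condition* is
$$E[w_d(\varepsilon)\mid\varepsilon>a]\ge\tfrac12w_d(a)\qquad\text{whenever }d>0\text{ and }S(a)>0. \tag{7}$$
The *skew condition* is
$$P(\varepsilon>\theta\varepsilon')\ge\tfrac12\qquad\text{for all }\theta\in(0,1). \tag{8}$$

**Theorem 3** (Exact Safety Conditions)**.**

*(i) The noise is safe for constant scales if and only if (7) holds.*

*(ii) It is safe for non-decreasing scales if and only if (7) and (8) hold.*

*In both cases, safety extends to every monotone proxy.*

*(iii) If the noise is $\xi$-regular and satisfies (8), then $\widetilde W_T(F)\ge-\phi_\xi(q)$ for every non-decreasing scale and every monotone proxy.*

*Proof: Appendix D.*

*Intuition:* Compare two signal levels. If the higher level enters the top more often, its larger scale only lengthens its excess over the cutoff, so the constant-scale comparison is the worst case. If it enters less often, selection removes more of its losses than of its wins, so it suffices to compare the two levels without selection.

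**Proposition 1** (Scope of the Conditions)**.**

*(a) Condition (7) holds for every IFR law. It also holds for every density $f$ on a bounded interval with $f(y)\ge f(x)/2$ for all $x<y$ in that interval.*

*(b) Condition (7) forces $S(x)$ to decay at least exponentially as $x\to\infty$.*

*(c) Condition (8) holds for every symmetric law, and for every IFR law with $P(\varepsilon>0)\ge e^{-1/2}$.*

**Beyond symmetry and log-concavity.** The asymmetric noise $1-\mathrm{Exp}(1)$ is safe for all non-decreasing scales. So is the density $\frac12+\frac16\cos(k\pi x)$ on $[-1,1]$ for each integer $k\ge2$, although it is multimodal and not IFR. For symmetric noise, safety under constant scale already implies safety under non-decreasing scale.

**Student noise.** By Proposition 1(b), $t_\nu$ noise with $\nu>1$ is not safe. Its reversal is nevertheless limited. For every signal law and non-decreasing scale, Theorems 2 and 3 give
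$$\widetilde W_T(F)\ge-\frac{\gamma(q)}{2\nu+1}.$$

### 5.2 How much can skewness cost?

For IFR noise, (8) alone decides safety. Anonymous (2027) gave a log-concave example with increasing scale and $W_T(G)\approx-0.052$. The worst case is about five times deeper.

**Theorem 4** (Floor under Skewed Noise)**.** *For atomless mean-zero IFR noise and non-decreasing scale, every monotone proxy satisfies*
$$W_T(F)\ge\frac2e-1\approx-0.264 .$$
*For every $q\in(0,1)$, this is the infimum of $W_T(G)$ already for the log-concave noise $\mathrm{Exp}(1)-1$. Proof: Appendix E.*

Table 1: Earlier and new guarantees. Floors involving $\phi_\xi$ refer to $\widetilde W_T$, which equals $W_T$ without ties.

| Setting | Anonymous (2027) | This paper |
|---|---|---|
| Ordering after selection | $W_T(G)\ge0$ | $W_T(F)\ge0$ for all monotone proxies |
| Additive $\xi$-regular noise, $\xi>0$ | No bound | Sharp floor $-\phi_\xi(q)$ |
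| Arbitrary additive noise | An example reverses | Sharp floor (6) |
| Non-decreasing scale | Symmetric log-concave noise is safe | Safe if and only if (7) and (8) hold |
| Non-decreasing scale, log-concave noise | An example has $W_T\approx-0.052$ | Sharp floor $2/e-1$ |

## 6 Discussion

**Contributions.** The earlier safety theorem is the endpoint of a family of sharp inequalities. The top fraction and the tail parameter determine the worst reversal, and truncated generalised Pareto noise approaches it.

**Implications for practice.** The depth of a reversal can rule out explanations that its sign cannot. At $q=0.2$ and without ties, a monotone proxy with population $W_T<-0.12$ is incompatible with $t_\nu$ noise for $\nu\ge7$, under any non-decreasing scale. No additive model can reach the value $-0.968$ that Anonymous (2027) reports for a direction–magnitude construction.

**Limitations and future work.** The results concern population quantities, so applying them to data requires an error estimate. With ties, the nonzero floors of Theorem 1 bound $\widetilde W_T$ rather than $W_T$. The monotone-proxy property is an assumption on the fitted score, and does not cover every score certified by the earlier transfer bound. Theorem 3 characterises safety at all top fractions together, and the class of laws safe at a single $q$ may be larger. For $0<\xi<\infty$ we have (4) and (5) but no closed form.

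## 7 Conclusion

Outside the log-concave setting, within-top reversal still has precise limits. We have determined its greatest depth under additive noise of each tail weight, and identified the atomless noise laws that exclude it under constant or non-decreasing scale. These limits give a reference against which a negative $W_T$ can be judged.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

Appendices A–E contain all proofs. No experiments were run. The value $0.75$ is a numerical approximation of (6), and no proof depends on it.

## A Pairwise Comparisons

Let $Y_g,Y_h$ be independent draws of $Y$ given $(G=g,\mathcal T)$ and $(G=h,\mathcal T)$. Put $D(g,h)=E\operatorname{sgn}(Y_g-Y_h)$.

### A.1 From pairs to rank covariance

The first lemma extends Lemma 2 of Anonymous (2027) from the signal to its proxies.

**Lemma 1** (Pairwise identity)**.** *For a monotone proxy, $m(g)=E[U_F\mid G=g,\mathcal T]$ is non-decreasing, and*
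$$\widetilde W_T(F)=6\iint_{g>h}[m(g)-m(h)]\,D(g,h)\,\Pi(dg)\Pi(dh). \tag{9}$$

*Proof.* The event $\mathcal T$ depends only on $Y$. Conditioning on it therefore preserves both the law of $F$ given $G$ and the independence $F\perp Y\mid G$. As $U_F$ is a non-decreasing function of $F$, the function $m$ is non-decreasing.

Also, $E[U_Y\mid G=g,\mathcal T]-\frac12=\frac12\int D(g,h)\Pi(dh)$. Conditional independence gives $\widetilde W_T(F)=6\iint m(g)D(g,h)\,d\Pi\,d\Pi$. The antisymmetry of $D$ yields (9). ∎

### A.2 The worst case for one pair

**Lemma 2** (Pair bound)**.** *If $\pi(g),\pi(h)>0$ and (2) holds for this pair and all $y\ge c$, then*
$$D(g,h)\ge-\psi_\xi\Big(\Big(\log\frac{\pi(g)}{\pi(h)}\Big)_+\Big). \tag{10}$$

*Proof.* Put $t=\log(\pi(g)/\pi(h))$.

**Step 1: $\xi=\infty$.** Here $t\ge0$, and $P(Y_g>y)\ge e^{-t}P(Y_h>y)$ for all $y$. By left limits, the same holds for the events $\{Y_g\ge y\}$ and $\{Y_h\ge y\}$. Average the two inequalities and integrate $y$ against the law of $Y_h$. This gives $(1+D)/2\ge e^{-t}/2$, which is (10).

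**Step 2: a coupling for finite $\xi$.** Let $H_g(y)$ denote the left side of (2). On $[c,\infty)$ it is non-decreasing and right-continuous, and it tends to infinity. Define
$$T_g(z)=\inf\{y\ge c:H_g(y)\ge z\},\qquad Z_g=L_\xi(\pi(g)V)-L_\xi(\pi(g))=\pi(g)^{-\xi}L_\xi(V).$$
For $y\ge c$,
$$P(T_g(Z_g)>y)=P(Z_g>H_g(y))=S_g(y)/\pi(g).$$
So $T_g(Z_g)$ has the law of $Y_g$. Define $T_h$ and $Z_h$ in the same way, using $V'$. Condition (2) gives $T_g\ge T_h$, and therefore
$$D(g,h)\ge E\operatorname{sgn}\big(T_h(Z_g)-T_h(Z_h)\big).$$

**Step 3: compare the Pareto variables.** If $\xi t\le0$, then $Z_g\ge\pi(h)^{-\xi}L_\xi(V)$, which is an independent copy of $Z_h$. Hence $D\ge0$.

Otherwise, let $p_g,p_h$ be the densities of $Z_g,Z_h$. Their ratio $p_g(z)/p_h(z)$ is proportional to
$$\left(\frac{1+\xi\pi(h)^\xi z}{1+\xi\pi(g)^\xi z}\right)^{1+1/\xi},$$
which decreases in $z$. The expectation in Step 2 equals
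$$\iint_{z>z'}\operatorname{sgn}\big(T_h(z)-T_h(z')\big)\,\big[p_g(z)p_h(z')-p_g(z')p_h(z)\big]\,dz\,dz'.$$
The bracket is nonpositive and the sign is $0$ or $1$. Replacing the sign by $1$ therefore gives the lower bound
$$E\operatorname{sgn}(Z_g-Z_h)=E\operatorname{sgn}\big(\log L_\xi(V)-\log L_\xi(V')-\xi t\big)=-\psi_\xi(t).$$
The last equality uses the symmetry of the difference. ∎

## B Sharp Safety Floor: Complete Proof

### B.1 The lower bound

Theorem 1(i) follows from Lemma 2 and the next lemma. The latter does not require $\pi$ to be monotone, which matters under varying scale.

**Lemma 3** (From the pair bound to the floor)**.** *If (10) holds for $\Pi^{\otimes2}$-almost every $g>h$, then $\widetilde W_T(F)\ge-\phi_\xi(q)$ for every monotone proxy.*

*Proof.* Work under the selected law and write $\psi=\psi_\xi$. Put $M=m(G)$ and $\Lambda=-\log\pi(G)$, and let $(M',\Lambda')$ be an independent copy. By (9) and (10),
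$$-\widetilde W_T(F)\le6E\big[(M-M')_+\,\psi\big((\Lambda'-\Lambda)_+\big)\big].$$
Let $\mu$ be the non-decreasing rearrangement of $M$ on $(0,1)$, and let $\ell$ be the non-increasing rearrangement of $\Lambda$. With $P_G$ the unselected signal law, $\Pi(dg)=\pi(g)P_G(dg)/q$. Thus $\int e^\ell=\int\pi^{-1}d\Pi\le1/q$, and $\ell$ is admissible.

**Step 1: rearrange at each score cut.** Fix $z$ with $t=P(M\le z)\in(0,1)$. For every $x$,
$$P(\Lambda>x\mid M\le z)\le\min\Big\{1,\frac{P(\Lambda>x)}t\Big\},\qquad P(\Lambda>x\mid M>z)\ge\frac{(P(\Lambda>x)-t)_+}{1-t}.$$
The right sides are the survival functions of $\ell$ at a uniform point of $(0,t)$ and of $(t,1)$, respectively. Since $\psi$ is non-decreasing,
$$E\big[\mathbf 1\{M'\le z<M\}\,\psi((\Lambda'-\Lambda)_+)\big]\le\iint_{\mu(v)\le z<\mu(u)}\psi(\ell(v)-\ell(u))\,du\,dv .$$
Both sides vanish when $t\in\{0,1\}$. Integrating over $z$ gives
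$$-\widetilde W_T(F)\le6\iint_{v<u}[\mu(u)-\mu(v)]\,\psi(\ell(v)-\ell(u))\,du\,dv=6\int_0^1\mu(u)\beta(u)\,du .$$
Here $\psi$ is extended as an odd function, and $\beta(u)=\int_0^1\psi(\ell(v)-\ell(u))\,dv$. The function $\beta$ is bounded and non-decreasing.

**Step 2: replace $\mu$ by the uniform rank.** Breaking ties in $F$ at random produces a uniform variable whose conditional mean given $G$ is $M$. By Jensen's inequality, $E(M-t)_+\le(1-t)^2/2$. Therefore
$$\int_t^1\mu\le t(1-t)+E(M-t)_+\le\int_t^1u\,du,$$
with equality at $t=0$. Integrating against the nonnegative measure $d\beta(t)$ yields $\int\mu\beta\le\int u\beta(u)\,du$. Finally, $6\int u\beta(u)\,du=\Phi_\xi(\ell)\le\phi_\xi(q)$. ∎

### B.2 Sharpness

*Proof of Theorem 1(ii).* These models have no ties, so part (i) bounds the infimum from below. It remains to show that the infimum is at most $-\Phi_\xi(\ell)$ for each admissible $\ell$. Suppose first that $\xi<\infty$.

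**Step 1: regularise $\ell$.** For $\eta\in(0,1)$, put
$$\ell_\eta(u)=(1-\eta)\min\{\ell(u),1/\eta\}+\eta(1-u)\log(1/q).$$
Jensen's inequality gives $\int e^{\ell_\eta}\le q^{-\eta}(\int e^\ell)^{1-\eta}\le1/q$. By dominated convergence, $\Phi_\xi(\ell_\eta)\to\Phi_\xi(\ell)$ as $\eta\downarrow0$. So we may assume that $\ell$ is bounded, positive and strictly decreasing.

**Step 2: the noise.** Let $\kappa_n(x)=x$ for $x\le n$, and $\kappa_n(x)=n+1-e^{n-x}$ for $x>n$. Take $\varepsilon=\kappa_n(L_\xi(V))$, which is bounded and atomless. The function $L_\xi\circ S$ equals $0$ on $(-\infty,0]$, equals $\kappa_n^{-1}$ on $[0,n+1)$, and is infinite afterwards. It is convex, so the noise is $\xi$-regular.

**Step 3: the signal.** Put $g(u)=-L_\xi(e^{-\ell(u)})$, a bounded and strictly increasing function, and take $n>\sup|g|$. Give $G$ the image under $g$ of the measure $qe^{\ell(u)}du$, which has mass at most one. Spread any remaining mass uniformly on $[-n-3,-n-2]$.

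With $Y=G+\varepsilon$ and $c=0$, that remaining part is never selected, while $\pi(g(u))=e^{-\ell(u)}$. Hence $P(\mathcal T)=q$, and after selection $u$ is uniform and equals the signal rank.

**Step 4: the limit.** A selected outcome at $g(u)$ can be written as
$$\kappa_n\big(L_\xi(e^{-\ell(u)}V)\big)-L_\xi(e^{-\ell(u)}).$$
For each value of $V$, this equals $e^{\xi\ell(u)}L_\xi(V)$ once $n$ is large. Thus $D(g(u),g(v))\to-\psi_\xi(\ell(v)-\ell(u))$ for $v<u$. By (9), $W_T(G)\to-\Phi_\xi(\ell)$. Moving the constant $E\varepsilon$ from the noise to the signal centres the noise and changes no rank.

**Step 5: $\xi=\infty$.** The preceding models are all $\infty$-regular. As $\xi\to\infty$, we have $\xi^{-1}\log L_\xi(V)\to-\log V$. Hence
$$\psi_\xi(t)\to P(|\log V-\log V'|\le t)=1-e^{-t},$$
and $\Phi_\xi(\ell)\to\Phi_\infty(\ell)$. ∎

## C Size of the Floor

### C.1 Two-sided estimates

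*Proof of Theorem 2(i).* **Step 1: a linear problem.** For admissible $\ell$,
$$6\iint_{v<u}(u-v)(\ell(v)-\ell(u))\,du\,dv=3\int_0^1(1-2u)\ell(u)\,du .$$
Write $x=x_q$ and $\ell_0(u)=\log\max\{1,x(1-2u)\}$. This function is non-increasing, and $\int e^{\ell_0}=(x+1)^2/(4x)=1/q$. For each $u$, the value $\ell_0(u)$ maximises $(1-2u)z-e^z/x$ over $z\ge0$. Hence $\ell_0$ maximises the displayed expression among admissible functions. The maximum is
$$\frac32\int_{1/x}^1y\log(xy)\,dy=\gamma(q).$$

**Step 2: the kernel.** For $0<\xi<\infty$, the variable $\log L_\xi(V)$ has the log-concave density
$$f_\xi(z)=e^z(1+\xi e^z)^{-1-1/\xi}.$$
Convolution preserves log-concavity (Prékopa, 1973). The difference in (3) therefore has an even log-concave density, so $\psi_\xi$ is concave on $[0,\infty)$. Moreover,
$$\psi_\xi'(0)=2\xi\int f_\xi^2=2\xi\int_0^\infty y(1+\xi y)^{-2-2/\xi}dy=\frac{\xi}{2+\xi}.$$
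Both conclusions are immediate for $\xi\in\{0,\infty\}$.

**Step 3: combine.** The measure $6(u-v)\,du\,dv$ on $\{v<u\}$ has mass one. Jensen's inequality and Step 1 give $\phi_\xi(q)\le\psi_\xi(\gamma(q))$. Concavity gives the last inequality in (5). It also gives $\psi_\xi(t)\ge t\,\psi_\xi(\log x)/\log x$ on $[0,\log x]$. Using this in $\Phi_\xi(\ell_0)$ proves the first inequality.

**Step 4: limits.** As $q\uparrow1$, we have $\log x\to0$, so $\psi_\xi(\log x)/\log x\to\psi_\xi'(0)$.

As $\xi\downarrow0$, the densities $f_\xi\le1$ converge pointwise to $f_0(z)=e^{z-e^z}$. By Scheffé's lemma they converge in $L^1$, and hence in $L^2$. The densities of the differences in (3) then converge uniformly to a continuous density whose value at zero is $\int f_0^2=1/4$. Thus $\psi_\xi(t)\sim\xi t/2$ for fixed $t>0$. ∎

### C.2 Exact solution for unrestricted noise

*Proof of Theorem 2(ii).* Put
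$$Q(r)=\lambda-4r^2(1-r)=\lambda-\tfrac{16}{27}+4\big(r-\tfrac23\big)^2\big(r+\tfrac13\big).$$
It is positive on $[0,1]$, with $Q(1)=\lambda$ and $Q(\lambda)=\lambda(2\lambda-1)^2$.

The expression for $q$ in (6) is continuous in $\lambda$ and tends to $1$ as $\lambda\uparrow1$. As $\lambda\downarrow16/27$, we have $J_{-1}\ge J_1\to\infty$, so the expression tends to $0$. Every $q\in(0,1)$ therefore occurs.

Fix a corresponding $\lambda$, put $N=\sqrt\lambda+J_1$, and rescale $(0,1)$ to $(0,N)$. Then $\phi_\infty(q)=1-6N^{-3}\inf_kI(k)$, where
$$I(k)=\iint_{0<\sigma<\tau<N}(\tau-\sigma)e^{k(\tau)-k(\sigma)}\,d\sigma\,d\tau .$$
The infimum is over non-increasing $k\ge0$ with $\int_0^Ne^k\le N/q$.

**Step 1: a candidate.** Define $r:[0,J_1]\to[\lambda,1]$ by $\tau=\int_{r(\tau)}^1z\,Q(z)^{-1/2}dz$. Then
$$r'=-\sqrt{Q(r)}/r,\qquad r''=2-\lambda/r^3 .$$
Let $k_*$ be continuous, with $k_*'=-\sqrt\lambda/r^2$ on $[0,J_1]$ and $k_*=0$ on $[J_1,N]$. In particular, $k_*(0)=\sqrt\lambda J_{-1}$.

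On $[0,J_1]$, put $A=\frac12re^{-k_*}$ and $B=\frac12re^{k_*}$. Since $(r^2k_*')'=0$ and $r''+r(k_*')^2=2$, we obtain
$$A''=e^{-k_*},\qquad B''=e^{k_*}.$$
The values of $Q(1)$ and $Q(\lambda)$ give
$$A'(0)=0,\qquad B'(0)=-\sqrt\lambda\,e^{k_*(0)},\qquad A(J_1)=B(J_1)=\frac\lambda2,\qquad B'(J_1)=-\sqrt\lambda .$$
As $N-J_1=\sqrt\lambda$, it follows that
$$A(\tau)=A(0)+\int_0^\tau(\tau-\sigma)e^{-k_*(\sigma)}d\sigma,\qquad B(\tau)=\int_\tau^N(\sigma-\tau)e^{k_*(\sigma)}d\sigma .$$
Extend $A$ and $B$ to $[0,N]$ by these formulas. We have $\int_0^Ne^{k_*}=-B'(0)=N/q$, so $k_*$ is feasible and meets the constraint with equality.

**Step 2: optimality.** Let $k$ be feasible. Applying $e^y\ge e^x+e^x(y-x)$ inside each integral gives
$$\Big[I(k)+A(0)\!\int e^k\Big]-\Big[I(k_*)+A(0)\!\int e^{k_*}\Big]\ge\int_0^N(k-k_*)\big(Ae^{k_*}-Be^{-k_*}\big).$$
On $[0,J_1]$ the last factor vanishes. On $[J_1,N]$ we have $k\ge k_*=0$ and $A\ge\lambda/2\ge B$. The right side is therefore nonnegative. Since $A(0)>0$ and $\int e^k\le\int e^{k_*}$, we conclude that $I(k)\ge I(k_*)$.

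**Step 3: the value.** We have
$$I(k_*)=\int_0^NBe^{-k_*}=\tfrac12J_2+\tfrac16\lambda^{3/2}.$$
Integrating $(\sqrt Q)'=(6r^2-4r)/\sqrt Q$ over $[\lambda,1]$ gives $6J_2-4J_1=2\sqrt\lambda(1-\lambda)$. Hence $6I(k_*)=\sqrt\lambda+2J_1$, which proves (6). ∎

## D Exact Safety: Conditions and Proofs

### D.1 Two signal levels

Let $s$ be non-decreasing, and fix $g>h$ with $\pi(g),\pi(h)>0$. Put
$$\theta=\frac{s(h)}{s(g)}\le1,\qquad a=\frac{c-h}{s(h)},\qquad b=\frac{c-g}{s(g)}<\theta a .$$
Then $\pi(h)=S(a)$ and $\pi(g)=S(b)$. Let $R_t$ have the law of $\varepsilon-t$ given $\varepsilon>t$. With independent draws,
$$D(g,h)=2P(R_b>\theta R_a)-1\ \ge\ 2P(R_b>R_a)-1. \tag{11}$$

**Lemma 4** (Window identity)**.** *If $b=a-d$ with $d\ge0$, then*
$$2P(R_b>R_a)-1=\frac{2E[w_d(\varepsilon)\mid\varepsilon>a]-w_d(a)}{S(b)}. \tag{12}$$

*Proof.* Since $\varepsilon$ is atomless, $S(\varepsilon)$ is uniform on $(0,S(a))$ given $\varepsilon>a$. Using $S(x-d)=S(x)+w_d(x)$,
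$$S(b)P(R_b>R_a)=E[S(\varepsilon-d)\mid\varepsilon>a]=\tfrac12S(a)+E[w_d(\varepsilon)\mid\varepsilon>a].$$
Subtract $\frac12S(b)=\frac12S(a)+\frac12w_d(a)$ to obtain (12). ∎

**Lemma 5** (Removing the selection)**.** *If $b>a$, then $\theta<1$ and*
$$\pi(g)\pi(h)D(g,h)\ge2P(\varepsilon>\theta\varepsilon')-1 .$$

*Proof.* The inequalities $a<b<\theta a$ exclude $\theta=1$. Let $Y_1=g+s(g)\varepsilon$ and $Y_2=h+s(h)\varepsilon'$ be unselected outcomes. For $y\le c$,
$$\frac{y-g}{s(g)}=b-\frac{c-y}{s(g)}\ \ge\ a-\frac{c-y}{s(h)}=\frac{y-h}{s(h)},$$
so $S_g(y)\le S_h(y)$. Both $S_g(Y_1)$ and $S_h(Y_2)$ are uniform. The losses removed by selection thus have probability
$$P(Y_1<Y_2,\,Y_1\le c)=E[S_h(Y_1);\,Y_1\le c]\ge E[S_g(Y_1);\,Y_1\le c]=\tfrac12\big(1-\pi(g)^2\big).$$
The wins removed have probability
$$P(Y_2<Y_1,\,Y_2\le c)=E[S_g(Y_2);\,Y_2\le c]\le E[S_h(Y_2);\,Y_2\le c]=\tfrac12\big(1-\pi(h)^2\big).$$
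Since $\pi(g)\le\pi(h)$, the first probability is at least the second. Consequently,
$$\pi(g)\pi(h)D(g,h)=E[\operatorname{sgn}(Y_1-Y_2);\,Y_1>c,\,Y_2>c]\ge E\operatorname{sgn}(Y_1-Y_2).$$
Because $g>h$, the last expectation is at least $E\operatorname{sgn}(\varepsilon-\theta\varepsilon')$. ∎

### D.2 Proof of the characterisation

*Proof of Theorem 3.* **Step 1: sufficiency.** If $b\le a$, then (7), (11) and (12) give $D(g,h)\ge0$. This is the only case under constant scale. If $b>a$, then (8) and Lemma 5 give $D(g,h)\ge0$. Identity (9) now yields $\widetilde W_T(F)\ge0$ for every monotone proxy.

**Step 2: necessity.** For a signal with two selected values $g>h$, identity (9) shows that $\widetilde W_T(G)$ has the sign of $D(g,h)$.

Suppose that (7) fails at $(a,d)$. Take $s=1$, $c=0$ and $G$ uniform on $\{-a,d-a\}$. The failure forces $w_d(a)>0$. Hence $0<S(a)<1$, and the selected fraction lies in $(0,1)$. Equality holds in (11), so (12) gives $D<0$.

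Suppose that (8) fails at $\theta$. Since $\varepsilon-\theta\varepsilon'$ is atomless, $P(\eta+\varepsilon>\theta\varepsilon')<\frac12$ for some $\eta>0$. Take $G$ uniform on $\{0,\eta\}$, with $s(0)=\theta$ and $s(\eta)=1$. As $q\uparrow1$, both entry probabilities tend to one. Thus $D(\eta,0)\to2P(\eta+\varepsilon>\theta\varepsilon')-1<0$, and reversal occurs for some $q<1$.

**Step 3: the floor.** If $b>a$, then $D(g,h)\ge0$ as in Step 1. If $b\le a$, then $\xi$-regularity shows that the laws of $\varepsilon-b$ and $\varepsilon-a$ satisfy (2) at cutoff zero. Their entry probabilities are $\pi(g)$ and $\pi(h)$, and their selected laws are those of $R_b$ and $R_a$. Lemma 2 and (11) give (10). Lemma 3 completes the proof. ∎

### D.3 Scope of the conditions

*Proof of Proposition 1.* (a) For IFR noise and $b<a$, Lemma 2 with $\xi=0$ gives $P(R_b>R_a)\ge\frac12$. By (12), this is (7).

For the second class, let $x>a$ lie in the interval and let $t>0$. If $a-t$ lies in the interval, so does $x-t$. Otherwise $f(a-t)=0$. In both cases $f(x-t)\ge f(a-t)/2$. Integrating over $t\in(0,d)$ gives $w_d(x)\ge w_d(a)/2$.

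(b) Fix $b$ with $S(b)>0$, and choose $z>0$ with $P(R_b\le z)\ge3/4$. For $a>b$ with $S(a)>0$, conditions (7) and (12) give
$$\tfrac12\ge P(R_a>R_b)\ge\tfrac34P(R_a>z).$$
Thus $S(a+z)\le\frac23S(a)$, and iteration gives exponential decay.

(c) For symmetric noise, $\varepsilon-\theta\varepsilon'$ is symmetric and atomless, so (8) holds with equality. For IFR noise, put $p=S(0)$. Log-concavity of $S$ gives
$$S(\theta x)\ge p^{1-\theta}S(x)^\theta . \tag{13}$$
Hence $P(\varepsilon>\theta\varepsilon')\ge p^{1-\theta}/(1+\theta)$. If $p\ge e^{-1/2}$, then $p^{1-\theta}\ge e^{-(1-\theta)/2}\ge(1+\theta)/2$. ∎

**The safe examples.** The noise $1-\mathrm{Exp}(1)$ is log-concave, with $p=1-1/e>e^{-1/2}$. The cosine density is symmetric and takes values in $[1/3,2/3]$. At $x=-3/(2k)$, the logarithmic derivative of its hazard is $f'/f+f/S\le-k\pi/3+1<0$, so it is not IFR.

**Student noise.** The $t_\nu$ density satisfies $f'/f=-(\nu+1)x/(\nu+x^2)$. Convexity of $S^{-1/\nu}$ is therefore equivalent to $xS(x)\le(\nu+x^2)f(x)/\nu$. This is trivial for $x\le0$. For $x>0$, the function $(\nu+x^2)f(x)/(\nu x)$ vanishes at infinity and has derivative $-(1+x^{-2})f(x)\le-f(x)$. It is thus at least $S(x)$.

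## E Skewed Noise: Floor and Sharpness

*Proof of Theorem 4.* **Step 1: pairs.** The variable $-\log S(\varepsilon)$ is standard exponential, $-\log S$ is convex, and $E\varepsilon=0$. Jensen's inequality gives $p=S(0)\ge1/e$.

Use the notation of Appendix D.1. If $b\le a$, then $D(g,h)\ge0$ by Proposition 1(a), (11) and (12). If $b>a$, then $S(b)\le S(a)$. Together with $b<\theta a$ and (13), this gives
$$\begin{aligned}P(R_b>\theta R_a)&=\frac{E[S(b+\theta(\varepsilon-a))\mid\varepsilon>a]}{S(b)}\ \ge\ \frac{E[S(\theta\varepsilon)\mid\varepsilon>a]}{S(a)}\\&\ge\frac{p^{1-\theta}S(a)^{\theta-1}}{1+\theta}\ \ge\ \frac{e^{\theta-1}}{1+\theta}\ \ge\ \frac1e .\end{aligned}$$
In both cases $D(g,h)\ge-\delta$, where $\delta=1-2/e$.

**Step 2: the correlation.** By (9),
$$\widetilde W_T(F)\ge-6\delta\iint_{g>h}[m(g)-m(h)]\,d\Pi\,d\Pi=-12\delta\operatorname{Cov}(U_F,U_G\mid\mathcal T).$$
The outcome is atomless, so $\operatorname{Var}(U_Y\mid\mathcal T)=1/12\ge\operatorname{Var}(U_G\mid\mathcal T)$. The Cauchy–Schwarz inequality now gives $W_T(F)\ge-\delta$, even when $F$ has ties.

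**Step 3: sharpness.** Take $\varepsilon=\mathrm{Exp}(1)-1$ and $s(g)=e^{k\max\{g,0\}}$ with $k>0$. First let $G$ be uniform on $(0,1)$. For $0<h<g<1$,
$$P\big(g+e^{kg}\varepsilon>h+e^{kh}\varepsilon'\big)\to P(\varepsilon>0)=1/e\qquad(k\to\infty).$$
By (9) without selection, the Spearman correlation of this model tends to $2/e-1$. All its outcomes exceed $c=-e^k$.

Now fix $k$ and $q$. Mix this signal law, with weight $\alpha$, with the uniform law on $[-n-1,-n]$. The new component exceeds $c$ with probability $p_n\to0$. For large $n$, choose $\alpha\in(0,1)$ with $\alpha+(1-\alpha)p_n=q$. The selected law of $(G,Y)$ is then within total variation $p_n/q$ of the first model.

For atomless marginals, Spearman's coefficient equals $3E[\operatorname{sgn}(G_1-G_2)\operatorname{sgn}(Y_1-Y_3)]$ over three independent copies. It is therefore continuous in total variation. Letting $n\to\infty$ and then $k\to\infty$ gives $W_T(G)\to2/e-1$. ∎
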